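# Tree Embeddings for Knapsack-Median and Their Limits

Claude

*Autonomous unpublished manuscript*

**Abstract** Hajiaghayi, Khandekar and Kortsarz approximate knapsack-median with polynomially bounded opening costs within $O(\log n)$ by embedding the metric into trees. We ask how far this reduction can be improved if one takes the best of $m$ dominating trees, which may depend on the clients but not on the opening costs.

We show that on the hypercube, any $m$ such trees overestimate the connection cost of one common facility set by a factor $\Omega(\log n/\log(m+1))$. A constant loss therefore needs polynomially many trees. If the trees are ultrametrics, as in the standard embeddings, then even $2^{\sqrt n}$ of them lose $\Omega(\log\log n)$ on the line.

We also give a matching construction. For $\log^{30}n\le m\le 2^{\sqrt n}$, the optimal loss with $m$ ultrametrics is $\Theta(\log n/\log m+\log\log n)$. For $\log^{30}n\le m\le n^{1/\log\log n}$, the optimal loss with $m$ arbitrary trees is $\Theta(\log n/\log m)$.

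**Keywords** facility location · knapsack-median · tree embeddings · lower bounds

## 1 Introduction

Suppose that we are given a finite metric space $(X,d)$ with $w(x)\in\{0,1,2,\dots\}$ clients at each point $x$. This instance has *size* $n$ if it has at most $n$ points and at most $n$ clients. Opening facilities at a nonempty set $S\subseteq X$ has connection cost
$$\mathbf{cost}(S)=\sum_{x\in X}w(x)\,d(x,S).$$
A *median problem* asks for the cheapest $S$ that satisfies some constraint. In *red-blue median*, the constraint limits the number of open facilities of each color. In *knapsack-median*, it limits their total opening cost.

Besides analyzing local search for red-blue median, Hajiaghayi, Khandekar and Kortsarz [10] solve knapsack-median exactly on trees when the opening costs are polynomially bounded. Random tree embeddings [2,8] then give them an $O(\log n)$-approximation in general metrics. The embedding never looks at the constraint, so the same argument applies to every median problem that is tractable on trees. This paper studies how good such a reduction can be.

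Let $T$ be a tree with nonnegative edge lengths whose vertex set contains $X$. Write $d_T$ for its metric and $\mathbf{cost}_T$ for the connection cost in that metric. The *loss* of a family $T_1,\dots,T_m$ is the least $\beta$ for which

– each tree is *dominating*, that is, $d_{T_t}\ge d$ on $X$, and

– $\min_t\mathbf{cost}_{T_t}(S)\le\beta\cdot\mathbf{cost}(S)$ for every nonempty $S\subseteq X$.

The trees may depend on both $d$ and $w$. This is the natural amount of information to give them. A distribution that ignores $w$ must handle one client and one facility, so the classical $\Omega(\log n)$ bound on expected stretch [2] applies to it. A tree that knows the constraint can simply encode an optimal solution.

An *ultrametric* is a metric $u$ with $u(x,z)\le\max\{u(x,y),u(y,z)\}$. Ultrametrics are tree metrics, and they are what the embeddings of [2,8] produce, up to a constant factor. Throughout, $\log$ has base 2.

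### 1.1 Related results

The limits of the local search approach of [10] were studied by Friggstad and Zhang [9]. They show that its locality gap for red-blue median tends to 5 as the swap size grows. For knapsack-median, Kumar [14] gave the first constant factor approximation, and later improvements include the factor $7.081+\epsilon$ of Krishnaswamy, Li and Sandeep [13]. These algorithms round a linear program that contains the constraint. Our lower bounds concern the tree reduction and are not hardness results for the problem.

*Embedding based approaches.* Charikar et al. [5] showed that $O(n\log n)$ trees suffice for a probabilistic embedding. Charikar, Chekuri, Goel and Guha [4] fit a tree to a fractional $k$-median solution, and hence to the constraint. Mendel and Naor [17] strengthened tree embeddings to handle monotone clustering objectives. Data-dependent trees appear in work of Jayaram, Waingarten and Zhang [11] on the earth mover's distance.

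The closest trade-offs between the number of trees and their quality are those for *tree covers*, in which each pair of points must be preserved by some tree [3,7,18]. In Ramsey covers [3,16], each point has one tree that preserves all of its distances. These results do not answer our question in either direction. Upper bounds do not transfer, because we need one tree to serve all clients of $S$ together. Lower bounds do not transfer, because we may stretch some pairs badly. For example, take an $n$-cycle with one client per point and delete an edge. The resulting path has distortion $n-1$ but loss at most 2. We know of no earlier trade-off between the number of trees and the loss.

### 1.2 Our results

A family of loss $\beta$ makes the following a $\beta$-approximation algorithm, whatever the constraint is.

```
1. From the metric and the clients, compute dominating trees T_1, ..., T_m.
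2. On each tree, compute an optimal solution that satisfies the constraint.
3. Output the solution that is cheapest in the original metric.
```

Our main result limits every way of carrying out step 1, regardless of running time.

**Theorem 1** *On the Hamming cube with $n=2^D$ points and one client per point, every family of $m$ dominating trees has loss $\Omega(\log n/\log(m+1))$.*

Ultrametrics face a second obstacle, which persists far beyond polynomially many trees.

**Theorem 2** *For all large $n$, there is an instance of size $n$ on the real line on which every family of at most $2^{\sqrt n}$ dominating ultrametrics has loss $\Omega(\log\log n)$.*

The next theorem matches both bounds.

**Theorem 3** *Given an instance of size $n\ge4$ and an integer $1\le\alpha\le\log n$, a randomized polynomial time algorithm computes $O(n^{4/\alpha}\log^{13}n)$ dominating ultrametrics that have loss $O(\alpha+\log\log n)$ with probability at least $1-1/n$.*

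Taking $\alpha=\lceil8\log n/\log m\rceil$ gives the following.

**Corollary 1** *Let $n$ be large and $\log^{30}n\le m\le2^{\sqrt n}$. In the worst case over instances of size $n$, the best loss achievable with $m$ ultrametrics is*
$$\Theta\Big(\frac{\log n}{\log m}+\log\log n\Big).$$
*If also $m\le n^{1/\log\log n}$, the best loss achievable with $m$ arbitrary trees is $\Theta(\log n/\log m)$.*

So with polynomially many ultrametrics, the $O(\log n)$ loss in [10] can be reduced to $O(\log\log n)$ and no further.

Theorem 1 also limits the quality of the output itself, provided that the trees do not inflate the diameter. The trees of [8] and of Theorem 3 have this property.

**Theorem 4** *Fix $\kappa\ge1$. For infinitely many $n$, there is an instance of size $n$ with the following property. Take any $m$ dominating trees, each of which increases the diameter of $X$ by a factor of at most $\kappa$. Then there are integer opening costs and a budget, all at most $n$, for which the above algorithm returns a knapsack-median solution of cost $\Omega(\log n/(\kappa\log(m+1)))$ times the optimum.*

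Theorems 1–4 are proved in Sections 2–5, in that order.

### 1.3 An overview of our techniques

Call a set *empty* if it contains no open facility. A tree is expensive when many clients lie deep inside empty clusters. One could try to empty half of the clusters of each tree independently. This may leave only a $2^{-m}$ fraction of the points open, so the solution can become expensive in the original metric too.

We therefore correlate the choices. We pick a random subcube of codimension $k=O(\log(m+1))$ and empty the clusters whose centers disagree with it in many of its $k$ fixed coordinates. This empties almost all clusters of all trees. Yet a cluster of small diameter rarely varies much on $k$ random coordinates, so almost all of the subcube stays open. Every client is within distance $k$ of the subcube. A nested sequence of smaller subcubes serves the few clients whose projection was closed.

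*The upper bound.* At each scale we open no facilities and know nothing about $S$. We give each cluster a random *core* that lies well inside it, and charge an empty cluster to the clients in its core. Each client must be charged $O(1)$ in expectation, to keep the loss small. It must also never be charged much more than $n^{O(1/\alpha)}$, so that a few samples work for all $S$ at once. Lemma 4 achieves both while rarely cutting small balls.

Each scale then costs a client a constant times its true distance. To limit the number of scales that matter to $O(\log\log n)$, we round all cuts to a second, much finer, random hierarchy.

Several ingredients are borrowed. These are the chopping of trees into bands [12], ball growing [1], random radii [2,8], the greedy choice of heavy balls [6], and the rounding of fractional assignments [15].

### 1.4 Future work

We do not match Theorem 1 for $m<\log^{30}n$. Nor do we determine the trade-off for arbitrary trees when $m>n^{1/\log\log n}$. In particular, we leave open whether $n^{\epsilon}$ trees always achieve loss $O(1/\epsilon)$. By Theorem 2, they could not all be ultrametrics.

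## 2 Proof of Theorem 1

Let $X=\{0,1\}^D$ with the Hamming metric $d$, and let $T_1,\dots,T_m$ be dominating trees. Put $k=\lceil8\ln(72m)\rceil$. We prove that the loss is at least $D/(2^{14}(k+1))$. This is trivial if $k>D$, so assume $k\le D$.

*Roadmap.* We first extract a partition of the cube from each tree. We then define one random set $S$ from all the partitions. Finally we bound its cost from below in the trees and from above in the cube.

### 2.1 The clusters

**Lemma 1** *For each $t$, there is a partition of $X$ into clusters of Hamming diameter at most $D/256$ in which at least $n/2$ points are* padded. *Here $x$ is padded if its cluster contains every $y\in X$ with $d_{T_t}(x,y)\le D/2048$.*

*Proof* Root $T_t$ and regard its edges as intervals. Let $a=D/512$. Divide the depths into bands $[\theta,\theta+a)$ with a uniformly random offset. Put two points in the same cluster if they lie in the same band $[\theta,\theta+a)$ and have the same ancestor at depth $\max\{\theta,0\}$. A cluster has diameter at most $2a$ in $T_t$, and hence in $d$.

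With probability $1/2$, the depth of $x$ is more than $a/4$ from both ends of its band. Then every path of length at most $a/4$ from $x$ stays inside the band, so $x$ is padded. Some offset therefore pads at least half of the points. □

Fix these $m$ partitions. In each cluster, fix an arbitrary point as its *center*.

### 2.2 The facility set

Choose a uniformly random point $z\in X$ and, independently, a uniformly random order of the coordinates. Let $J_\ell$ be the set of the first $\ell$ coordinates.

**Definition 1 (closed clusters)** A cluster is *closed* if, for every $\ell$ with $k\le\ell\le D$, its center differs from $z$ in more than $\ell/4$ coordinates of $J_\ell$. The set $S$ consists of the points that lie in no closed cluster of any of the $m$ partitions.

Taking $\ell=D$ shows that no cluster containing $z$ is closed. Thus $S\neq\emptyset$.

**Lemma 2** *With probability at least $3/4$, each tree $T_t$ has at least $n/4$ points $x$ with $d_{T_t}(x,S)>D/2048$.*

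*Proof* A fixed center differs from $z$ on $J_\ell$ in $\mathrm{Bin}(\ell,1/2)$ coordinates. By Hoeffding's inequality, a fixed cluster fails to be closed with probability at most $\sum_{\ell\ge k}e^{-\ell/8}\le9e^{-k/8}$.

By Markov's inequality, the probability that more than half of the padded points of $T_t$ lie in clusters that are not closed is at most $18e^{-k/8}\le1/(4m)$. A padded point of a closed cluster has no point of $S$ within tree distance $D/2048$. A union bound over $t$ finishes the proof. □

**Lemma 3** $\mathbb E[\mathbf{cost}(S)]\le(k+1)n$.

*Proof* Let $x$ be a uniformly random point, independent of $z$ and of the order. Let $x^\ell$ agree with $z$ on $J_\ell$ and with $x$ elsewhere. For every fixed order, $x^\ell$ is uniform on $X$. Hence $x^\ell$ is independent of the order.

Fix $t$ and $k\le\ell\le D$. Let $I$ be the set of coordinates in which $x^\ell$ differs from the center of its cluster in the $t$-th partition. Then $|I|\le D/256$. Since $I$ is a function of $x^\ell$, it too is independent of the order.

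If this cluster is closed, then $|I\cap J_\ell|\ge q:=\lfloor\ell/4\rfloor+1$, because $x^\ell$ and $z$ agree on $J_\ell$. This has probability at most
$$\binom{\ell}{q}256^{-q}\le2^\ell\cdot2^{-2\ell}=2^{-\ell}.$$
Since $d(x,x^\ell)\le\ell$, we get $\Pr[d(x,S)>\ell]\le\Pr[x^\ell\notin S]\le m2^{-\ell}$. Therefore
$$\mathbb E[d(x,S)]=\sum_{\ell=0}^{D}\Pr[d(x,S)>\ell]\le k+2m2^{-k}\le k+1.\qquad\square$$

### 2.3 Putting everything together

By Lemma 3 and Markov's inequality, $\mathbf{cost}(S)\le2(k+1)n$ with probability at least $1/2$. Together with Lemma 2, this gives a set $S$ such that
$$\mathbf{cost}(S)\le2(k+1)n\quad\text{and}\quad\big|\{x:d_{T_t}(x,S)>D/2048\}\big|\ge n/4\ \text{ for all }t.\tag{1}$$
Its cost in every tree is at least $nD/2^{13}$. So the loss is at least $D/(2^{14}(k+1))$, which proves Theorem 1.

## 3 Proof of Theorem 2

Let $h=\lfloor\frac18\log n\rfloor$ and $q=\lfloor n/2^{h+1}\rfloor$. A *ramp* consists of points $p_0,\dots,p_h$ at consecutive integers, with $2^i$ clients at $p_i$. Place $q$ ramps on the line, separated by gaps of length at least $h$. This instance has size $n$.

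In each ramp independently, choose $i\in\{0,\dots,h-1\}$ with probability $2^{-i-1}$ and open $S_i=\{p_{i+1},\dots,p_h\}$. With the remaining probability, open the whole ramp. Let $S$ be the set of all opened points.

A ramp that chooses $i$ costs at most $\sum_{j\le i}2^j(i+1-j)\le4\cdot2^i$, so its expected cost is at most $2h$. Hence $\mathbf{cost}(S)\le4hq$ with probability at least $1/2$.

Now fix a dominating ultrametric $u$ and a ramp, and put $v_i=\min\{u(p_i,S_i),h\}$. We use the standard counting argument for a path in an ultrametric. For $0\le\rho<h$, the relation $u(x,y)\le\rho$ is an equivalence on the ramp. Each class has at most $\rho+1$ points, because $u\ge d$. If $p_i$ is the last point of its class and $i<h$, then $v_i>\rho$. Therefore
$$\sum_{i<h}v_i\ge\int_0^h\Big(\frac{h+1}{\rho+1}-1\Big)\,d\rho\ge h(\ln h-1).$$

A ramp that chooses $i$ contributes at least $2^iv_i$ to $\mathbf{cost}_u(S)$, since all other ramps are at distance at least $h$. Count 0 for a fully opened ramp. These $q$ lower bounds are independent, lie in $[0,h2^h]$, and each have mean at least $h(\ln h-1)/2$. For large $n$, the Chernoff bound gives
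$$\Pr\big[\mathbf{cost}_u(S)<qh(\ln h-1)/4\big]\le\exp\big(-q/2^{h+4}\big)\le\exp\big(-n^{3/4}/64\big).$$
A union bound over $2^{\sqrt n}$ ultrametrics shows that some $S$ costs at most $4hq$ on the line and at least $qh(\ln h-1)/4$ in each of them. The loss is thus at least $(\ln h-1)/16=\Omega(\log\log n)$, which proves Theorem 2.

## 4 Proof of Theorem 3

Fix the parameters
$$L=400,\qquad M=\lceil n^{1/\alpha}\rceil,\qquad K=16\alpha M^2,\qquad\delta=\frac1{8\log n}.$$
We write $B(x,t)$ and $B(A,t)$ for closed balls and neighborhoods. For a function $f$ on points, $f(A)=\sum_{x\in A}f(x)$. The *weight* of $A$ is $w(A)$. For a partition $\mathcal P$, the part containing $x$ is $\mathcal P(x)$.

*Roadmap.* Section 4.1 handles one scale. Section 4.2 uses it to build an auxiliary hierarchy and then a random ultrametric. Section 4.3 bounds the cost of every $S$ in this ultrametric in terms of only $n^2$ random variables, which we control by sampling.

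### 4.1 The zones

In this subsection all balls are taken inside a set $V\subseteq X$. Given disjoint subsets of $V$ called *zones*, a ball is *cut* if it meets some zone without being contained in it.

**Lemma 4** *Let $r>0$ and $R=\alpha r$. Let $V$ be partitioned into* atoms *of diameter at most $\eta\le\delta r$. We can sample disjoint zones, each a union of atoms, and a* load *function $\ell:V\to\mathbb R_{\ge0}$ with the following properties.*

1. *For every $x$, we have $\ell(x)\le Kw(x)$ and $\mathbb E[\ell(x)]\le8w(x)$. If $\ell(x)>0$, then $B(x,r)$ is contained in a zone.*
2. *In each zone $Z$, the points $x$ with $B(x,\delta r)\subseteq Z$ carry at least half of the weight.*
3. *For every $x$ and $t\le r$, the ball $B(x,t)$ is cut with probability at most $12(t+\eta)/R$.*
4. *If $w(B(x,r))>\frac34w(B(x,LR))$, then $B(x,r)$ is never cut.*
5. *For every outcome, any disjoint subsets of $V$ of positive weight and diameter at most $R$, called* items, *can be assigned to zones as follows. The items assigned to $Z$ weigh at most $8\ell(Z)$ in total, and their union with $Z$ has diameter at most $LR$.*

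*Proof* We construct groups, candidates, cores and zones, in that order.

*Groups.* Let $V_1=V$. While $w(V_j)>0$, choose $c_j\in V$ and an integer $q\ge0$ that maximize
$$M^{-q}\,w\big(V_j\cap B(c_j,36R+12qr)\big).$$
Let $G_j=V_j\cap B(c_j,36R+12qr)$, $g_j=w(G_j)$ and $V_{j+1}=V_j\setminus G_j$. The maximum is at least 1 and $n\le M^\alpha$, so $q\le\alpha$ and $G_j\subseteq B(c_j,48R)$. Comparing $(c_j,q)$ with $(z,0)$ and with $(c_j,q+1)$ gives
$$w(V_j\cap B(z,36R))\le g_j\quad\text{for all }z\in V,\tag{2}$$
$$w(V_j\cap B(G_j,12r))\le Mg_j.\tag{3}$$

*Candidates.* Let $Y\subseteq G_j$ have weight at least $g_j/4$. We extract from $Y$ a *candidate* $C$, together with a *halo* of weight at most $g_j$.

Take a heaviest set of the form $Y\cap B(z,24R)$. If it weighs at least $g_j/K$, it is the candidate, and we call it *fat*. Its halo is $V_j\cap B(C,12R)$, which weighs at most $g_j$ by (2).

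Otherwise we carve $Y$ into *pieces*, starting from $Y'=Y$. Pick $z\in Y'$ of positive weight and the least $q\ge0$ with
$$w\big(Y'\cap B(z,24(q+1)r)\big)\le M\,w\big(Y'\cap B(z,24qr)\big).$$
Then $q<\alpha$. Make the smaller set a piece, delete the larger set from $Y'$, and repeat while $w(Y')>0$. The pieces are more than $24r$ apart and weigh at least $g_j/(4M)$ in total. Each lies in a ball of radius $24R$, so each weighs less than $g_j/K$.

The sets $V_j\cap B(P,12r)$, over all pieces $P$, are disjoint and weigh at most $Mg_j$ in total by (3). Discard every piece $P$ for which this set weighs more than $8M^2w(P)$. The remaining pieces weigh at least $g_j/(8M)\ge2\alpha g_j/K$. From them we can greedily form $\alpha$ disjoint *batches*, each of weight in $[g_j/K,2g_j/K)$. The union of the batches is the candidate, and we call it *thin*. Its halo is $V_j\cap B(C,12r)$, which weighs at most $8M^2\cdot2\alpha g_j/K=g_j$.

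*Cores.* Initially no point is *blocked*. Process the groups in order. Call $G_j$ *active* if its unblocked points weigh at least $g_j/2$. In that case, extract disjoint candidates from these points one after another, until they weigh at least $g_j/4$ in total. Choose one of them, $C_j$, with probability proportional to its weight, and block its halo.

Any two chosen candidates are then more than $12r$ apart, and any two fat ones are more than $12R$ apart.

After all groups are processed, define the *core* $A_j$ of each active group. It is $C_j$ if $C_j$ is fat, and a uniformly random batch of $C_j$ if $C_j$ is thin. Put $\ell(x)=g_jw(x)/w(A_j)$ for $x\in A_j$, and $\ell(x)=0$ outside the cores.

*Zones.* Let $A^\circ$ be the union of the thin cores, with $d(x,\emptyset)=\infty$. For $0\le s\le1$, define
$$Z_j(s)=\begin{cases}\{x\in V:d(x,A_j)\le(1+s)r\}&\text{if }C_j\text{ is thin},\\ \{x\in V:d(x,A_j)\le(3+s)R,\ d(x,A^\circ)\ge(4-s)r\}&\text{if }C_j\text{ is fat}.\end{cases}$$
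By the separation of the candidates, the sets $Z_j(1)$ are disjoint and $B(A_j,r)\subseteq Z_j(0)$. Also, $B(Z_j(s),\delta r)\subseteq Z_j(s+\delta)$ for $s\le1-\delta$.

Call $s\in[\delta,1-\delta]$ *good* if $w(Z_j(s+\delta))\le2w(Z_j(s-\delta))$. The function $F(s)=\log w(Z_j(s))$ is nondecreasing with values in $[0,\log n]$, so
$$\int_\delta^{1-\delta}\big(F(s+\delta)-F(s-\delta)\big)\,ds\le2\delta\log n=\frac14.$$
The good values therefore have measure at least $1/2$. Choose $s_j$ uniformly among them, so that its density is at most 2. The zone $Z_j$ is the union of the atoms that meet $Z_j(s_j)$. Thus $Z_j(s_j)\subseteq Z_j\subseteq Z_j(s_j+\delta)$. In particular the zones are disjoint and $\ell(Z_j)=g_j$.

*Property 1.* Since $w(A_j)\ge g_j/K$, we have $\ell(x)\le Kw(x)$. Given the choices of the earlier groups, a candidate $C$ of $G_j$ is chosen with probability at most $4w(C)/g_j$. So the expected load of $x\in C$ is at most $4w(x)$ if $C$ is fat. If $C$ is thin and $x$ lies in the batch $A$, it is at most $4w(x)w(C)/(\alpha w(A))\le8w(x)$. Finally, $B(A_j,r)\subseteq Z_j$.

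*Property 2.* Every $x\in Z_j(s_j-\delta)$ has $B(x,\delta r)\subseteq Z_j$. These points carry at least half of $w(Z_j)$ because $s_j$ is good.

*Property 3.* Let $t'=t+\eta\le2r$. If $B(x,t)$ is cut by $Z_j$, then $B(x,t')$ has points both inside and outside $Z_j(s_j)$. So one of the following holds:

(a) $C_j$ is fat and $|d(x,A_j)-(3+s_j)R|\le t'$;

(b) $C_j$ is fat, $d(x,A_j)\le6R$ and $|d(x,A^\circ)-(4-s_j)r|\le t'$;

(c) $C_j$ is thin and $|d(x,A_j)-(1+s_j)r|\le t'$.

Condition on the chosen candidates. At most one fat core is within $6R$ of $x$, so (a) has probability at most $4t'/R$. At most one batch is within $6r$ of $x$. Events (b) and (c) need this batch to be a core, which has probability $1/\alpha$. Given the cores, each of them has probability at most $4t'/r$. The total is at most $12t'/R$.

*Property 4.* Write $B_0=B(x,r)$ and $W=w(B(x,LR))$. Let $G_j$ be the first group that meets $B(x,13R)$. Then $B_0\subseteq V_j$ and $G_j\subseteq B(x,109R)$, so (2) gives $3W/4<g_j\le W$. Since $w(G_j\setminus B_0)<W/4$, we get $w(G_j\cap B_0)>W/2$.

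No earlier candidate blocks a point of $B_0$, so $G_j$ is active. Its first candidate is fat and weighs more than $W/2$. This is therefore its only candidate, and it meets $B_0$. Every point of $B_0$ is then within $2r$ of $A_j$ and more than $10r$ from $A^\circ$. Hence $B_0\subseteq Z_j(0)\subseteq Z_j$.

*Property 5.* We first assign the items fractionally. For an item $a$, let $j(a)$ be the largest $j$ with $w(a\cap V_j)\ge w(a)/2$. The groups $G_1,\dots,G_{j(a)}$ hold more than half of $w(a)$. Split $w(a)$ among them in proportion to $w(a\cap G_j)$. Over all items, $G_j$ receives at most $2g_j$.

An inactive group spreads what it receives over its blocked points, in proportion to their weights. Each such point $x$ gets at most $4w(x)$ and forwards it to an earlier active group whose halo contains $x$. An active group $G_j$ now holds at most $2g_j+4g_j=6g_j$. If it holds a part of $a$, then $j\le j(a)$, and (2) gives $w(a)\le2w(a\cap V_j)\le2g_j$.

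We round as in [15]. Cancel cycles in the bipartite support graph, keeping all totals fixed, until it is a forest. Root each nontrivial component at an item. Assign each item to one of its children if it has any. Otherwise assign it to its parent, which already holds all of it. Each group gains at most one item beyond what it held. So the items assigned to $Z_j$ weigh at most $8g_j=8\ell(Z_j)$.

An item assigned to $Z_j$ meets a group that comes within $12R$ of $G_j$. It thus lies within $(48+12+96+1)R=157R$ of $c_j$, and so does $Z_j$. The union has diameter at most $314R\le LR$. □

### 4.2 The ultrametric

Scale the metric so that the least distance between distinct points is 1. Let $R_i=L^i$ and $r_i=R_i/\alpha$. Let $H\ge1$ be least with $R_H\ge\operatorname{diam}(X)$. The *levels* are $i=1,\dots,H$. Let $\lambda$ be the least integer with
$$\Phi:=L^\lambda\ge8L\log^2n.$$
Then $\lambda=O(\log\log n)$, $\Phi=O(\log^2n)$ and $\Phi\ge L\alpha/\delta$.

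Choose $\sigma\in\{0,\dots,\lambda-1\}$ uniformly, and put $\Delta_b=L^\sigma\Phi^b$ for every integer $b$. For a level $i$, let $b(i)$ be the largest $b$ with $\Delta_b\le R_i/\Phi^2$, and put $\eta_i=\Delta_{b(i)}$. Thus
$$R_i/\Phi^3<\eta_i\le R_i/\Phi^2.\tag{4}$$
The construction has three steps. Every call to Lemma 4 uses fresh randomness, and its hypothesis $\eta\le\delta r$ follows from $\Phi\ge L\alpha/\delta$.

*Step 1: auxiliary partitions, from the bottom up.* For $b\le-2$, let $\mathcal P_b$ consist of singletons. For $b=-1,\dots,b(H)$, apply Lemma 4 with $V=X$, $R=\Delta_b/L$, atoms $\mathcal P_{b-1}$ and $\eta=\Delta_{b-1}$. The items are the atoms of positive weight outside the zones. The parts of $\mathcal P_b$ are the zones together with their items, and the remaining weightless atoms. Then $\mathcal P_b$ coarsens $\mathcal P_{b-1}$, and its parts have diameter at most $\Delta_b$. Since $\Delta_{-1}<1$, the partition $\mathcal P_{-1}$ also consists of singletons.

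*Step 2: cells, from the top down.* Let $\mathcal Q_i=\{X\}$ for $i>H$. For $i=H,\dots,1$, apply Lemma 4 to each $V\in\mathcal Q_{i+1}$ with $r=r_i$, atoms from $\mathcal P_{b(i)}$ and $\eta=\eta_i$. Split $V$ into its zones and one further set holding the rest of $V$. The resulting sets are the *cells* of $\mathcal Q_i$. They are unions of parts of $\mathcal P_{b(i)}$, so the next call is legal. Let $\ell_i$ be the load function of level $i$.

*Step 3: clusters, from the bottom up.* We build partitions $\mathcal U_i$ that refine $\mathcal Q_{i+1}$ and whose *clusters* have diameter at most $R_{i+1}$. Let $\mathcal U_0$ consist of singletons. For $i=1,\dots,H$ and each $V\in\mathcal Q_{i+1}$, the items are the clusters of $\mathcal U_{i-1}$ of positive weight that lie in $V$ but outside its level-$i$ zones. Assign them by property 5. The clusters of $\mathcal U_i$ are the zones together with their items, and the remaining weightless clusters. Every zone is a union of clusters of $\mathcal U_{i-1}$, so $\mathcal U_i$ coarsens $\mathcal U_{i-1}$. Let $\mathcal U_{H+1}=\{X\}$.

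For $x\ne y$, set $u(x,y)=R_{i+1}$, where $i$ is least with $\mathcal U_i(x)=\mathcal U_i(y)$. This is a dominating ultrametric.

### 4.3 Putting everything together

Fix a nonempty $S\subseteq X$ and write $d_x=d(x,S)$. Recall that a set is called empty if it misses $S$. Define
$$\mathrm{charge}(x)=\sum_{i=1}^HR_i\Big(w(x)\,\mathbf 1[\mathcal Q_i(x)\text{ is empty}]+\ell_i(x)\,\mathbf 1[B(x,r_i)\cap\mathcal Q_{i+1}(x)\text{ is empty}]\Big).$$
If $\mathcal U_i(x)$ is the highest empty cluster of $x$, then $u(x,S)=L^2R_i$. For $i=0$ this is at most $L^2d_x$. For $i\ge1$, an empty cluster of positive weight contains an empty zone $Z$ and weighs at most $w(Z)+8\ell_i(Z)$. Using property 1, we obtain
$$\mathbf{cost}_u(S)\le L^2\,\mathbf{cost}(S)+8L^2\sum_x\mathrm{charge}(x).\tag{5}$$
Weightless points have no charge, so from now on $x$ has $w(x)\ge1$.

*Intuition.* A level with $\eta_i<d_x\le r_i$ separates $x$ from its facility with probability $O(d_x/R_i)$, and there are $O(\lambda)$ such levels. Higher levels cut only along auxiliary partitions. The harm they do will be charged to empty auxiliary parts.

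**Definition 2 (the variables $\psi$ and $\xi$)** Let $c_i(x,t)$ be the indicator that $B(x,t)\cap\mathcal Q_{i+1}(x)$ is cut at level $i$. Let $e_b(x)$ be the indicator that $c_i(x,\eta_i)=1$ for some level $i$ with $b(i)>b$. With all sums ranging over levels, define
$$\Lambda_i(x)=R_iw(x)+\sum_{i'<i}R_{i'}\big(w(x)+\ell_{i'}(x)\big),$$
$$\psi(x,t)=\sum_{i:\,r_i<t}R_i\big(w(x)+\ell_i(x)\big)+\sum_{i:\,\eta_i<t\le r_i}c_i(x,t)\Lambda_i(x),$$
$$\xi_b(x)=\sum_{i:\,b(i)=b}c_i(x,\eta_i)\Lambda_i(x)+e_b(x)\,\psi(x,\Delta_{b+1}).$$

None of these depends on $S$. Below, $b$ ranges over $-1,\dots,b(H)$.

**Lemma 5** $\displaystyle\mathrm{charge}(x)\le\psi(x,d_x)+\sum_{b:\ \mathcal P_b(x)\text{ is empty}}\xi_b(x)$.

*Proof* We may assume $x\notin S$. Take any $y\in S$ and $t\ge d(x,y)$. Let $I$ be the highest level with $y\notin\mathcal Q_I(x)$, if there is one. In $\mathrm{charge}(x)$, the first term of level $i$ vanishes unless $i\le I$. The second vanishes unless $i<I$ or $r_i<t$.

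So $\mathrm{charge}(x)$ is at most the first sum in $\psi(x,t)$, plus $\Lambda_I(x)$ if $I$ exists and $t\le r_I$. Moreover $c_I(x,t)=1$. It follows that
$$\mathrm{charge}(x)\le\psi(x,t)\quad\text{if $I$ does not exist or }\eta_I<t.\tag{6}$$

Now let $y$ be the point of $S$ nearest to $x$, and let $t=d_x$. By (6), we may assume that $I$ exists and $d_x\le\eta_I$. Then $c_I(x,\eta_I)=1$, and $b(I)\ge0$ because $\eta_I\ge1$.

*Case 1: $\mathcal P_{b(I)}(x)$ is empty.* Then $\mathrm{charge}(x)\le\psi(x,d_x)+\Lambda_I(x)\le\psi(x,d_x)+\xi_{b(I)}(x)$.

*Case 2: $\mathcal P_{b(I)}(x)$ is not empty.* Let $b<b(I)$ be largest such that $\mathcal P_b(x)$ is empty. It exists because $\mathcal P_{-1}(x)=\{x\}$, and $e_b(x)=1$. Choose $y'\in S\cap\mathcal P_{b+1}(x)$. Then $d(x,y')\le\Delta_{b+1}$, and $y'\in\mathcal Q_i(x)$ whenever $\eta_i\ge\Delta_{b+1}$. Applying (6) to $y'$ gives $\mathrm{charge}(x)\le\psi(x,\Delta_{b+1})\le\xi_b(x)$. □

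**Lemma 6** *Condition on $\sigma$ and on Step 1.*

1. *We always have $\psi(x,t)=O(K\Phi^3)\,w(x)t$. Also $\mathbb E[\psi(x,t)]=O(\alpha+\lambda)\,w(x)t$, even given the outcomes of all levels with $\eta_i\ge t$.*
2. *We always have $\xi_b(x)=O(K\Phi^4)\,w(x)\Delta_b$. Also $\mathbb E[\xi_b(x)]=O(\lambda)\,w(x)\Delta_b$.*

*Proof* By property 1, $\Lambda_i(x)\le2KR_iw(x)$. Given the levels $i,\dots,H$, its expectation is at most $2R_iw(x)$.

For item 1, every level occurring in $\psi(x,t)$ has $\eta_i<t$. It is therefore sampled after the levels on which we condition, and it has $R_i<\Phi^3t$ by (4). The worst-case bound follows by summing a geometric series. The first sum in $\psi$ has $R_i<\alpha t$ throughout, so its expectation is $O(\alpha)w(x)t$. The second sum has at most $3\lambda$ terms. By property 3, each has expectation at most $(24t/R_i)\cdot2R_iw(x)=48w(x)t$.

For item 2, the worst-case bound follows from (4) and item 1. The sum in $\xi_b(x)$ has at most $\lambda$ terms, each of expectation at most $48w(x)\Delta_b$. It remains to treat the last term.

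Let $\omega_i=w(B(x,r_i)\cap\mathcal Q_{i+1}(x))$ for all $i\ge1$. This sequence is nondecreasing and lies in $[1,n]$. Call level $i$ *crowded* if
$$\omega_i\le\tfrac34\,w\big(B(x,R_{i+1})\cap\mathcal Q_{i+1}(x)\big).$$
Since $r_{i+\lambda}\ge R_{i+1}$, a crowded level has $\omega_{i+\lambda}\ge\frac43\omega_i$. Each residue class modulo $\lambda$ thus contains at most $3\log n$ crowded levels.

Whether level $i$ is crowded is determined before it is sampled. If it is not, then $c_i(x,\eta_i)=0$ by property 4. If it is, then $c_i(x,\eta_i)=1$ with probability at most $24/\Phi^2$, by property 3 and (4). Hence $\mathbb E[e_b(x)]\le72\lambda\log n/\Phi^2$.

The variable $e_b(x)$ depends only on the levels with $\eta_i\ge\Delta_{b+1}$. So item 1 gives
$$\mathbb E\big[e_b(x)\psi(x,\Delta_{b+1})\big]\le\frac{72\lambda\log n}{\Phi^2}\cdot O(\alpha+\lambda)\,w(x)\Phi\Delta_b=O(\lambda)\,w(x)\Delta_b,$$
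because $(\alpha+\lambda)\log n=O(\Phi)$. □

Next we pay for the empty auxiliary parts.

**Lemma 7** *There are random variables $h_b(x,t)\ge0$, determined by $\sigma$ and Step 1, with the following properties.*

1. *For every $S$, each empty part $a\in\mathcal P_b$ has $w(a)\le\sum_{x\in a}h_b(x,d_x)$.*
2. *The sum $\sum_b\Delta_bh_b(x,t)$ is always $O(K\Phi)\,w(x)t$, and its expectation is $O(1+\alpha/\lambda)\,w(x)t$.*

*Proof* Consider the call to Lemma 4 that builds $\mathcal P_b$. It has $r=\Delta_b/(L\alpha)$ and a load function $\ell$. Put
$$h_b(x,t)=\begin{cases}0&\text{if }t\le\delta r,\\2w(x)\,\mathbf 1[B(x,t)\text{ is cut in this call}]&\text{if }\delta r<t\le r,\\2w(x)+8\ell(x)&\text{if }t>r.\end{cases}$$

An empty part of positive weight contains an empty zone $Z$ and weighs at most $w(Z)+8\ell(Z)$. If $B(x,\delta r)\subseteq Z$, then $d_x>\delta r$ and $B(x,d_x)$ is cut. If $x\in Z$ has positive load, then $d_x>r$. Item 1 now follows from property 2.

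For item 2, note that $h_b(x,t)\le10Kw(x)$, and that $h_b(x,t)=0$ unless $\Delta_b<L\alpha t/\delta\le\Phi t$. This gives the worst-case bound.

For the expectation, at most one $b$ falls in the middle case, since $1/\delta<\Phi$. For that $b$ we have $\eta<t$, so property 3 bounds its expected contribution by $48Lw(x)t$. Given $\sigma$, the last case contributes at most $66w(x)\sum_{b:\Delta_b<L\alpha t}\Delta_b$ in expectation. Each power of $L$ equals some $\Delta_b$ with probability at most $1/\lambda$. Averaging over $\sigma$ therefore gives $O(\alpha/\lambda)w(x)t$. □

*Proof of Theorem 3.* Define
$$\varphi(x,t)=\psi(x,t)+\sum_b\frac{\xi_b(\mathcal P_b(x))}{w(\mathcal P_b(x))}\,h_b(x,t).$$
By Lemma 5 and Lemma 7(1), every outcome and every $S$ satisfy
$$\sum_x\mathrm{charge}(x)\le\sum_x\psi(x,d_x)+\sum_b\ \sum_{\text{empty }a\in\mathcal P_b}\xi_b(a)\le\sum_x\varphi(x,d_x).\tag{7}$$

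Given $\sigma$ and Step 1, Lemma 6 shows that the fraction in $\varphi$ has expectation $O(\lambda)\Delta_b$ and is always $O(K\Phi^4)\Delta_b$. Combining this with Lemma 6(1) and Lemma 7(2), we get
$$\mathbb E[\varphi(x,t)]\le\beta\,w(x)t\qquad\text{and}\qquad0\le\varphi(x,t)\le W\,w(x)t,$$
where $1\le\beta=O(\alpha+\lambda)$ and $W=O(K^2\Phi^5)=O(n^{4/\alpha}\log^{12}n)$.

Repeat the whole construction $m=\lceil9W\ln n\rceil$ times independently. For fixed $x$ and $t$, the Chernoff bound shows that the average of $\varphi(x,t)$ exceeds $2\beta w(x)t$ with probability at most $e^{-m/(3W)}\le n^{-3}$. Every $d_x$ equals $d(x,y)$ for some $y\in X$, so only $n^2$ pairs $(x,t)$ matter.

With probability at least $1-1/n$, none of these averages is too large. Then (5) and (7) show, for all $S$ simultaneously, that the average of $\mathbf{cost}_u(S)$ over the $m$ ultrametrics is $O(\alpha+\log\log n)\,\mathbf{cost}(S)$. The minimum is at most the average.

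The number of levels is polynomial in the input length. Each call to Lemma 4 takes polynomial time, since $Z_j(s)$ changes at no more than $n$ values of $s$. This proves Theorem 3. □

## 5 The knapsack-median on the hypercube

In this section we prove Theorem 4. Let $N=2^D\ge2^{14}\kappa$ and $\Gamma=ND/(2^{14}\kappa)$, so that $\Gamma\ge D$. Add to the cube a point $p$ at distance $\Gamma$ from every other point, and put one client at each of the $n=N+1$ points. This metric has diameter $\Gamma$.

Given the trees, define $k$ as in Section 2. If $k>D$ there is nothing to prove. Otherwise, (1) gives a subset $S$ of the cube that serves the cube at cost at most $2(k+1)N$. In each tree, at least $N/4$ points of the cube are farther than $D/2048$ from $S$.

Give opening cost 0 to the points of $S$, cost 1 to the other points of the cube, and cost $N$ to $p$. Set the budget to $N$. The set $S\cup\{p\}$ is feasible, so the optimum is at most $2(k+1)N$.

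A feasible solution that opens $p$ opens nothing else outside $S$. In every tree it therefore costs at least $ND/2^{13}=2\kappa\Gamma$. Opening the whole cube is also feasible, and it costs at most $\kappa\Gamma$ in every tree. So no optimal solution on any of the trees opens $p$.

The output of the algorithm thus costs at least $\Gamma$ in the original metric. Its approximation ratio is at least
$$\frac{\Gamma}{2(k+1)N}=\frac{D}{2^{15}\kappa(k+1)}=\Omega\Big(\frac{\log n}{\kappa\log(m+1)}\Big).\qquad\square$$
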